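# Exact conditions for the minimaxity of two- and three-point Bayes estimators of a Binomial proportion p when |p − 1/2| is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the parameter $p$ of a Binomial$(n,p)$ distribution under the constraint $p\in[a,1-a]$. For all $n\ge1$ and $a\in(0,1/2)$, we show that the squared error risk of $\delta_{BU}$, the Bayes estimator for the uniform prior on $\{a,1-a\}$, is a convex function of $(p-1/2)^2$. It follows that $\delta_{BU}$ is minimax if and only if its risk at $1/2$ does not exceed its risk at $a$, as conjectured by Marchand, Perron and Gueye. The same criterion holds for information-normalized loss, and for every weighted squared error loss whose reciprocal weight is concave in $(p-1/2)^2$. For these losses and all $n$, we also obtain the minimax estimator on an explicit further range, where a three-point prior is least favourable. Finally, for squared error loss and all sufficiently large $n$, we give a necessary and sufficient condition for the existence of a least favourable prior on $\{a,1/2,1-a\}$.

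*AMS subject classifications:* 62C20, 62F10, 62F15, 62F30.

*Key words and phrases:* Minimax estimation, restricted parameter space, binomial distribution, least favourable prior, information-normalized loss.

## 1. Introduction

When a parameter is confined to a short interval, the minimax estimator is often Bayes for a prior carried by the two end points. DasGupta (1985) gives general results of this type, and Marchand and Strawderman (2004) survey the area. It is harder to determine exactly how short the interval must be, and what happens once it is longer.

We address both questions for $X\sim\text{Binomial}(n,p)$ with $p\in[a,1-a]$ and $0<a<1/2$. Moors (1985), Berry (1989), and Marchand and MacGibbon (2000) obtained analytical solutions in special cases, along with numerical ones. Braess and Dette (2004) studied the asymptotic minimax risk for a fixed interval.

The closest earlier work is that of Marchand, Perron and Gueye (2005), hereafter MPG. Put $m=\sqrt n\,(1-2a)$, and let $\delta_{BU}$ be the Bayes estimator for the uniform prior on $\{a,1-a\}$. MPG proved that $\delta_{BU}$ is minimax under squared error loss when $m\le m_0(n)\wedge1$, where $m_0(n)\ge1/\sqrt2$ and $m_0(n)\to0.7552\ldots$. They gave related sufficient conditions for weighted losses. They also introduced the value $m_1(n)$ at which the risks of $\delta_{BU}$ at the centre and at the end points coincide, and which tends to $1.0567\ldots$. On numerical evidence, they conjectured that, for every $n$,
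$$\delta_{BU}\text{ is minimax under squared error loss}\iff m\le m_1(n).$$

We prove this conjecture (Corollary 1). MPG suggested that the derivative of the risk changes sign at most once to the right of $1/2$. We establish the stronger property that the risk is convex in $(p-1/2)^2$, both for $\delta_{BU}$ and for a family of three-point Bayes estimators (Theorem 1). This has two further consequences, valid for every $n$.

* Under squared error loss, we identify the minimax estimator for $m_1(n)<m\le m_*(n)$, where $m_*(n)$ solves an explicit equation and has limit approximately $1.40$ (Corollary 1).
* We obtain the exact condition for the minimaxity of $\delta_{BU}$, and a corresponding three-point range, for weighted squared error losses whose reciprocal weight is concave in $(p-1/2)^2$ (Theorem 2). Information-normalized loss is one of these.

For squared error loss and all $n$ beyond an absolute constant, which we do not compute, Theorem 3 decides for every $m>m_1(n)$ whether some prior on $\{a,1/2,1-a\}$ is least favourable.

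The idea of comparing the centre with the boundary through sign changes of the derivative of the risk is due to Casella and Strawderman (1981). For a normal mean in $[-m,m]$, they found the two-point cutoff $1.0567\ldots$ and treated three-point priors for $1.4\le m\le1.6$. Monotone likelihood ratio arguments for the present model appear in Perron (2003) and MPG. What makes an exact Binomial analysis possible here is a difference formula for the derivative of the risk, together with a factorization of one of its terms.

These two tools are given in Section 2. Section 3 contains the minimaxity results.

## 2. Definitions and Preliminaries

Set
$$T=2X-n,\quad u=2p-1,\quad b=1-2a=m/\sqrt n,\quad \beta=\tanh^{-1}b,\quad C=\cosh\beta=(1-b^2)^{-1/2}.$$
The constraint becomes $|u|\le b$, and $E_u[T]=nu$. With $u=\tanh\varphi$,
$$P_u(T=t)=P_0(T=t)\,e^{\varphi t}(\cosh\varphi)^{-n}.\tag{1}$$
We write an estimator as $\delta=(1+f(T))/2$ and put $r(u)=E_u[(f(T)-u)^2]$. As in MPG, the losses are
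$$L_w(\delta,p)=w(nu^2)(\delta-p)^2,$$
with $w>0$ on $[0,m^2]$, so that the risk is $w(nu^2)r(u)/4$. Squared error loss has $w=1$, and information-normalized loss has $w(s)\propto(n-s)^{-1}$. We drop the factor $1/4$ throughout. A prior is called least favourable if its Bayes risk equals the minimax risk.

**Definition 1.** *For $K\ge0$ and real $t$, let*
$$y=\cosh\beta t,\qquad \sigma=\sinh\beta t,\qquad W=y+K,\qquad f_K(t)=b\sigma/W.$$
*Let $\delta_K=(1+f_K(T))/2$, and let $r_K$ be the corresponding function $r$.*

Inside expectations, $y$, $\sigma$ and $W$ are evaluated at $t=T$.

**Lemma 1.** *(a) Let $\pi_K$ put mass $\alpha$ at $u=0$ and mass $(1-\alpha)/2$ at each of $\pm b$, where $\alpha/(1-\alpha)=Kw(m^2)/(C^nw(0))$. Then $\delta_K$ is the unique Bayes estimator for $\pi_K$ under $L_w$. In particular, $\delta_0=\delta_{BU}$.*

*(b) We have*
$$r_K(0)=b^2E_0\Big[\frac{\sigma^2}{W^2}\Big],\qquad r_K(b)=\frac{b^2}{C^n}E_0\Big[\frac{(1+K^2)y+2K}{W^2}\Big].$$
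*Both are continuous in $K$. As $K\to\infty$, the first decreases strictly to $0$ and the second increases strictly to $b^2$.*

**Proof.** By (1), the $w$-weighted posterior mean of $u$ is
$$\frac{(1-\alpha)w(m^2)C^{-n}\,b\sigma}{(1-\alpha)w(m^2)C^{-n}y+\alpha w(0)}=f_K(t),$$
which gives (a). For (b), write $b-f_K(t)=b(e^{-\beta t}+K)/W$, apply (1), and use the symmetry of $P_0$. The integrand in $r_K(b)$ has derivative $2K\sigma^2/W^3$ in $K$. The limits follow from $f_K\to0$. $\square$

**Definition 2.** *For an odd function $f$ on $\mathbb R$, let*
$$B(t)=\tfrac14\{(1-f(t-2))^2-(1-f(t))^2\},$$
*with even and odd parts $B_e(t)=\{B(t)+B(-t)\}/2$ and $B_o(t)=\{B(t)-B(-t)\}/2$. Define the odd function*
$$\Gamma(t)=t/n-f(t)-tB_e(t)-nB_o(t).\tag{2}$$

**Lemma 2.** *For odd $f$ and $u=\tanh\varphi$,*
$$r'(u)=2E_u[\Gamma(T)]=2(\cosh\varphi)^{-n}E_0[\Gamma(T)\sinh\varphi T].$$

**Proof.** Differentiating the Binomial probabilities gives, for any $h$,
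$$(1+u)\frac{d}{du}E_u[h(T)]=\tfrac12E_u[(n+T)\{h(T)-h(T-2)\}],$$
$$(1-u)\frac{d}{du}E_u[h(T)]=\tfrac12E_u[(n-T)\{h(T+2)-h(T)\}].$$
Apply these to
$$r(u)=\frac{1+u}2E_u[(1-f(T))^2]+\frac{1-u}2E_u[(1+f(T))^2]-1+u^2.$$
Since $f$ is odd, $(1+f(t+2))^2-(1+f(t))^2=4B(-t)$. Hence
$$r'(u)=E_u[\,2T/n-2f(T)-(n+T)B(T)+(n-T)B(-T)\,]=2E_u[\Gamma(T)].$$
The second expression follows from (1), since $\Gamma$ is odd. $\square$

**Lemma 3.** *Let $f=f_K$ with $K\ge0$. Put $d=2\sinh^2\beta=2b^2/(1-b^2)$ and*
$$Q=y^2+2K(1+d)y+K^2+d(d+2),$$
$$D=\frac{d(1+d+Ky)}{Q},\qquad H=\frac{d(1-K^2)}{Q},\qquad \Lambda=D+H.$$
*Then*

*(a) $f(t\pm2)=(1-\Lambda)f(t)\pm D$;*

*(b) $2B_o=f\cdot(H+D\Lambda)$;*

*(c) $4B_e=D(2+D)-f^2\Lambda(2-\Lambda)$.*

**Proof.** We have $\cosh2\beta=1+d$ and $b\sinh2\beta=d$. The addition formulas give $W(t+2)W(t-2)=Q$ and
$$\frac{f(t+2)-f(t-2)}2=D,\qquad A:=\frac{f(t+2)+f(t-2)}2=\frac{b\sigma\{y+K(1+d)\}}{Q}.$$
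Since $Q-W\{y+K(1+d)\}=d(2+d+Ky-K^2)=Q\Lambda$, we get $A=(1-\Lambda)f$. This is (a). Definition 2 now reads
$$4B(\pm t)=(1+D\mp A)^2-(1\mp f)^2.$$
Thus $2B_o=f-A(1+D)$ and $4B_e=(1+D)^2+A^2-1-f^2$. Substituting for $A$ yields (b) and (c). $\square$

## 3. Minimaxity Results

We use the standard fact that a unique Bayes estimator whose maximum risk equals its Bayes risk is the unique minimax estimator, and that its prior is least favourable. The next lemma reduces our task to locating the maximum risk of $\delta_K$.

**Lemma 4.** *Suppose that, for every $K\in[0,1]$,*
$$\sup_{|u|\le b}w(nu^2)r_K(u)=\max\{w(0)r_K(0),\ w(m^2)r_K(b)\}.\tag{3}$$
*Let $\Delta(K)=w(m^2)r_K(b)-w(0)r_K(0)$. Under $L_w$:*

*(a) $\delta_{BU}$ is minimax if and only if $\Delta(0)\ge0$, and it is then the unique minimax estimator.*

*(b) If $\Delta(0)<0\le\Delta(1)$, then $\Delta$ has a unique zero $K$, which lies in $(0,1]$. The estimator $\delta_K$ is unique minimax and $\pi_K$ is least favourable.*

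**Proof.** By Lemma 1, $\Delta$ is continuous and strictly increasing. If $K=0$ and $\Delta(0)\ge0$, or if $K\in(0,1]$ and $\Delta(K)=0$, then (3) shows that the maximum risk of $\delta_K$ is its Bayes risk under $\pi_K$. This proves (b) and the sufficiency in (a).

Suppose that $\Delta(0)<0$. The maximum risk of $\delta_{BU}$ is then $w(0)r_0(0)$. For small $K>0$, both terms on the right of (3) are strictly smaller than this, the first by monotonicity and the second by continuity. So $\delta_{BU}$ is not minimax. $\square$

### 3.1. *Squared error loss*

The following property of the risk requires no restriction on $m$.

**Theorem 1.** *For all $n\ge1$, $b\in(0,1)$ and $K\in[0,1]$, the risk $r_K(u)$ is a convex function of $u^2\in[0,1]$.*

**Proof.** Let $f=f_K$. Since $B_e=B-B_o$, equation (2) can be written as
$$\frac{\Gamma(t)}t=\frac1n-\frac{f(t)}t-B(t)-(n-t)\frac{B_o(t)}t.\tag{4}$$
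We claim that each of the three subtracted terms is nonincreasing on $[1,n]$.

We have $f'(t)=b\beta(1+Ky)/W^2>0$ and
$$\frac{\partial}{\partial y}\,\frac{1+Ky}{W^2}=\frac{K^2-2-Ky}{W^3}<0.$$
Thus $f'$ is even and decreases in $|t|$. In particular, $f(t)/t$ is positive and decreasing for $t>0$.

Next,
$$4B(t)=\Big(\int_{t-2}^{t}f'(s)\,ds\Big)\{2-f(t)-f(t-2)\}.$$
Both factors are positive, because $f'>0$ and $|f|<1$. The second factor decreases. The first is nonincreasing for $t\ge1$, since then $|t-2|\le t$.

Finally, Lemma 3(a) gives $D=\frac12\int_{t-2}^{t+2}f'(s)\,ds$, which is positive and nonincreasing for $t\ge0$. As $K\le1$ and $Q$ increases, $H$ is nonnegative and nonincreasing there. By Lemma 3(b),
$$(n-t)\frac{B_o(t)}t=\frac{n-t}2\cdot\frac{f(t)}t\cdot\{H+D(D+H)\}$$
is a product of nonnegative nonincreasing functions on $[1,n]$. This proves the claim, so $\Gamma(t)/t$ is nondecreasing on $[1,n]$.

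Now let $u=\tanh\varphi\in(0,1)$. Let $q_\varphi$ be the probability mass function on the positive values of $T$ that is proportional to $t\sinh(\varphi t)P_0(T=t)$. Its support lies in $[1,n]$. By Lemma 2 and (1),
$$\frac{r_K'(u)}{2u}=\frac{nE_u[\Gamma(T)]}{E_u[T]}=n\sum_{t>0}\frac{\Gamma(t)}t\,q_\varphi(t).\tag{5}$$
For $\varphi_2>\varphi_1>0$, the ratio $\sinh(\varphi_2t)/\sinh(\varphi_1t)$ increases in $t>0$, because $x\coth x$ increases. The family $q_\varphi$ therefore has monotone likelihood ratio, and (5) is nondecreasing in $u$. Since (5) is the derivative of the even polynomial $r_K$ with respect to $u^2$, the result follows. $\square$

To express the cutoff points, put
$$G(b)=E_0[\operatorname{sech}^2\beta T]+C^{-n}E_0[\operatorname{sech}\beta T],\qquad G_*(b)=(1+C^{-n})E_0[\operatorname{sech}^2(\beta T/2)].$$
Lemma 1 gives
$$r_0(b)-r_0(0)=b^2\{G(b)-1\},\qquad r_1(b)-r_1(0)=b^2\{G_*(b)-1\},\tag{6}$$
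and also $G<G_*$. As $b$ goes from $0$ to $1$, both functions decrease continuously and strictly from $2$ to $P_0(T=0)\le1/2$. Hence the equations
$$G(m_1(n)/\sqrt n)=1,\qquad G_*(m_*(n)/\sqrt n)=1$$
define unique numbers $0<m_1(n)<m_*(n)<\sqrt n$. By (6), $m_1(n)$ is the value appearing in MPG's conjecture.

**Corollary 1.** *Under squared error loss, for every $n\ge1$:*

*(a) $\delta_{BU}$ is minimax if and only if $m\le m_1(n)$.*

*(b) If $m_1(n)<m\le m_*(n)$, the unique minimax estimator is*
$$\delta_K(X)=\frac12+\frac b2\cdot\frac{\sinh\{\beta(2X-n)\}}{\cosh\{\beta(2X-n)\}+K},$$
*where $K\in(0,1]$ is the unique solution of $r_K(0)=r_K(b)$. The prior $\pi_K$ is least favourable.*

**Proof.** Theorem 1 gives (3) for $w=1$. Apply Lemma 4 and (6). $\square$

**Remark 1.** Let $Z$ be standard normal. For fixed $m$, the central limit theorem gives
$$G(m/\sqrt n)\to E[\operatorname{sech}^2mZ]+e^{-m^2/2}E[\operatorname{sech}mZ],$$
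$$G_*(m/\sqrt n)\to(1+e^{-m^2/2})E[\operatorname{sech}^2(mZ/2)].$$
These limits decrease strictly in $m$, so $m_1(n)$ and $m_*(n)$ converge to the points where they equal $1$. Numerically, those points are about $1.0567$ and $1.40$.

The next condition improves MPG's closed form bound $1-2a\le1/\sqrt{2n}$ for every $n\ge2$. Both bounds are exact for $n=1$.

**Corollary 2.** *Under squared error loss, $\delta_{BU}$ is minimax whenever $1-2a\le\sqrt{3/(4n+2)}$.*

**Proof.** It suffices to show that $G(b)\ge1$ at $b^2=3/(4n+2)$. For $n=1,2,3$ we have, respectively,
$$G=1,\qquad G=\tfrac{109}{169}+\tfrac7{13}>1,\qquad G>\tfrac34\cdot\tfrac{11}{14}\big(1+\tfrac{11}{14}\big)>1,$$
where the last bound keeps only the terms $T=\pm1$.

Let $n\ge4$. The product formula for $\cosh$ shows that $v\mapsto\operatorname{sech}\sqrt v$ is log-convex, so this function and its square are convex. Since $E_0[T^2]=n$, Jensen's inequality gives $G\ge q^2+C^{-n}q$, with $q=\operatorname{sech}(\beta\sqrt n)$.

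From $\log x\le(x-1)/\sqrt x$ for $x\ge1$,
$$\log C^n=\frac n2\log\frac{4n+2}{4n-1}\le\frac{3n}{2\sqrt{(4n+2)(4n-1)}}\le\frac38.$$
A comparison of derivatives gives $\beta\le b(1-b^2)^{-1/3}$, whence
$$n\beta^2\le\frac{3n}{(64n^3-12n+2)^{1/3}}\le\frac34\Big(\frac{256}{253}\Big)^{1/3}<0.753.$$
Therefore $C^{-n}>0.6872$ and $q>0.71387$, so that $q^2+C^{-n}q>1.0001$. $\square$

### 3.2. *Information-normalized and other weighted squared error losses*

Convexity also settles the problem for weights whose reciprocal lies above its chord:
$$\frac1{w(sm^2)}\ge\frac{1-s}{w(0)}+\frac s{w(m^2)},\qquad 0\le s\le1.\tag{7}$$
This holds whenever $1/w$ is concave. In particular it holds for the weights $w_c(s)=(c-s)^{-1}$, $c>m^2$, considered by MPG. The weight need not be monotone.

**Theorem 2.** *Let $n\ge1$ and $a\in(0,1/2)$. Let $w>0$ satisfy (7), and put $\varrho=w(m^2)/w(0)$. Under $L_w$:*

*(a) $\delta_{BU}$ is minimax if and only if*
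$$E_0[\tanh^2\beta T]\le\varrho\,C^{-n}E_0[\operatorname{sech}\beta T].\tag{8}$$

*(b) If (8) fails and $(1+\varrho C^{-n})E_0[\operatorname{sech}^2(\beta T/2)]\ge1$, then $r_K(0)=\varrho\,r_K(b)$ has a unique solution $K\in(0,1]$. The estimator $\delta_K$ is unique minimax and $\pi_K$ is least favourable.*

**Proof.** Fix $K\in[0,1]$ and let $M$ be the right side of (3). For $s=u^2/b^2\le1$, Theorem 1 and (7) give
$$r_K(u)\le(1-s)r_K(0)+s\,r_K(b)\le M\Big\{\frac{1-s}{w(0)}+\frac s{w(m^2)}\Big\}\le\frac M{w(nu^2)}.$$
Thus (3) holds and Lemma 4 applies. By Lemma 1(b), the inequalities in (a) and (b) are $\Delta(0)\ge0$ and $\Delta(1)\ge0$. $\square$

**Corollary 3.** *Under information-normalized loss, $\delta_{BU}$ is minimax for all $a\in(0,1/2)$ when $n\le2$. When $n\ge3$, it is minimax if and only if $m\le m_I(n)$, where $m_I(n)$ is the unique solution in $m\in(0,\sqrt n)$ of*
$$E_0[\tanh^2\beta T]=C^{2-n}E_0[\operatorname{sech}\beta T].$$
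*Moreover, $m_I(n)>m_1(n)$.*

**Proof.** Here $\varrho=C^2$. For $n=1$, (8) reads $b^2\le1$. For $n=2$, its left side is below $1/2$ and its right side is above $1/2$. For $n\ge3$, the left side increases in $m$ from $0$, while the right side decreases from $1$ to $0$. Since $\varrho>1$, (8) is strict at $m_1(n)$. $\square$

For an arbitrary nondecreasing weight, the condition $m\le m_1(n)$ remains sufficient for the minimaxity of $\delta_{BU}$. Indeed, $w(nu^2)$ and $r_0(u)$ are then both maximal at $u=\pm b$, as in Lemma 5 of MPG.

### 3.3. *Three-point priors under squared error loss for large n*

We return to $w=1$. For every $m>m_1(n)$, Lemma 1 provides a unique $K>0$ with $r_K(0)=r_K(b)$. When $m>m_*(n)$ this $K$ exceeds $1$, and Theorem 1 no longer applies. For large $n$, the sign of $r_K''(0)$ nevertheless decides whether $\pi_K$ is least favourable.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $m_1(n)<m<\sqrt n$, and let $K$ solve $r_K(0)=r_K(b)$. Under squared error loss, some prior on $\{a,1/2,1-a\}$ is least favourable if and only if*
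$$2+E_0[(T^2-n)f_K^2(T)]\le4E_0[Tf_K(T)].\tag{9}$$
*In that case $\pi_K$ is least favourable and $\delta_K$ is the unique minimax estimator. The necessity of (9) holds for every $n$.*

**Proof.** Write $f=f_K$ and $r=r_K$. From
$$P_u(T=t)/P_0(T=t)=1+tu+(t^2-n)u^2/2+O(u^3),$$
we see that (9) is the inequality $r''(0)\le0$.

*Necessity.* The risk of $\delta_K$ equals $r(0)$ at all three points. So every prior on these points has Bayes risk at most $r(0)$, with equality for $\pi_K$. If one such prior is least favourable, the minimax risk is therefore $r(0)$. A minimax estimator exists, by compactness of $[a,1-a]^{n+1}$. It must be Bayes for $\pi_K$, and hence equals $\delta_K$. Thus $r$ is maximal at $0$, and $r''(0)\le0$.

*Sufficiency.* Assume (9). We must show that $r\le r(0)$ on $[0,b]$. By Theorem 1 we may suppose that $K>1$. We take $n\ge128$.

*Step 1: $m$ and $K$ are bounded.* Both $T^2$ and $f^2(T)$ increase in $|T|$, so $E_0[(T^2-n)f^2(T)]\ge0$. Then (9) and the Cauchy–Schwarz inequality give $nr(0)\ge1/4$.

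On the other hand, $r(0)$ is the Bayes risk of $\pi_K$. Compare it with that of the rule which estimates $u$ by a point of $\{-b,0,b\}$ nearest to $T/n$. At each of the three points, Hoeffding's inequality bounds the error probability of this rule by
$$P_u(|T/n-u|\ge b/2)\le2e^{-m^2/8}.$$
Its loss is at most $4b^2$, so $nr(0)\le8m^2e^{-m^2/8}$. This is below $1/4$ for $m\ge8$. Hence $m<8$, $b^2<1/2$ and $d\le256/n\le2$.

Using $\sigma^2\le\cosh2\beta t$ and $K\le W\le2Ky$ in Lemma 1(b), and then Jensen's inequality with $E_0[y]=C^n$, we get
$$\frac{(1+d)^n}{K^2}\ge\frac{r(0)}{b^2}=\frac{r(b)}{b^2}\ge\frac{E_0[1/y]}{4C^n}\ge\frac1{4C^{2n}}.$$
As $C^2=1+d/2$ and $nd\le256$, it follows that $K\le K_0$ for an absolute constant $K_0$.

*Step 2: for large $n$, the set $\{t>0:\Gamma(t)<0\}$ is an interval or is empty.* Let $\mu=nd/2$ and $\nu=n\beta b$. Since $b\le\beta\le\sinh\beta$, we have $0\le\nu\le\mu\le128$. We use the classical integral
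$$\omega(y):=\frac{\beta t}{\sigma}=\frac{\cosh^{-1}y}{\sqrt{y^2-1}}=\int_0^\infty\frac{ds}{y+\cosh s}.$$
Put $U=2B_e/d$ and $V=2B_o/(bd\sigma)$. By (2), for $t>0$,
$$F(y):=\frac{n\beta W^2}{\sigma}\,\Gamma(t)=\omega W^2(1-\mu U)-\nu W-\mu\nu W^2V.\tag{10}$$

Lemma 3, with $f^2=d(y^2-1)/\{(d+2)W^2\}$, shows that $U$ and $V$ are rational functions of $(y,K,d)$. They have no poles for $y\ge1$, $1\le K\le K_0$, $0\le d\le2$, and are $O(1/y)$ uniformly there. At $d=0$,
$$U=(1+Ky)/W^2,\qquad V=(1-K^2)/W^3.$$
We now regard $(K,\mu,\nu,d)$ on the right of (10) as free parameters in the compact set $[1,K_0]\times[0,128]^2\times[0,2]$. Since $y\omega(y)\to\infty$, we have $yF(y)/W^2\to\infty$ uniformly in these parameters. Thus $F>0$ on $[Y,\infty)$ for an absolute constant $Y$.

At $d=0$,
$$F(y)=\omega(y)\{W^2-\mu(1+Ky)\}-\nu W+\mu\nu(K^2-1)/W.$$
For a quadratic polynomial $g$, the second derivative of $g(y)/(y+\xi)$ is $2g(-\xi)/(y+\xi)^3$. Differentiating under the integral therefore gives, at $d=0$ and for all $y\ge1$,
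$$F''(y)=2\int_0^\infty\frac{(K-\cosh s)^2+\mu(K\cosh s-1)}{(y+\cosh s)^3}\,ds+\frac{2\mu\nu(K^2-1)}{W^3}>0.$$
The function $F''$ is jointly continuous in $y$ and the parameters. By compactness, there is an absolute $d_0>0$ such that $F''>0$ on $[1,Y]$ whenever $d\le d_0$. Take $n_0\ge\max(128,256/d_0)$. For $n\ge n_0$, $F$ is convex on $[1,Y]$ and positive beyond $Y$, which proves the assertion.

*Step 3: passage to the risk.* We use a variation diminishing argument in the manner of Karlin (1968). By Step 2, there are $0<t_1<t_2$ such that $\Gamma\le0$ at the values of $T$ in $[t_1,t_2]$, and $\Gamma\ge0$ at the other positive values of $T$. Let $M_j=E_0[T^{2j+1}\Gamma(T)]$. Lemma 2 gives
$$r'(\tanh\varphi)=2(\cosh\varphi)^{-n}\sum_{j\ge0}\frac{M_j\varphi^{2j+1}}{(2j+1)!},\qquad M_0=\frac{r''(0)}2\le0.\tag{11}$$

Let $1\le j<k$. The chord of the convex function $v^{k/j}$ between $t_1^{2j}$ and $t_2^{2j}$ has the form $c_1v-c_0$, with $c_0,c_1>0$. So $t^{2k}-c_1t^{2j}+c_0$ is nonpositive on $[t_1,t_2]$ and nonnegative for all other $t>0$. Multiplying by $t\Gamma(t)P_0(T=t)$ and summing gives
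$$M_k\ge c_1M_j-c_0M_0\ge c_1M_j.$$
Hence either all $M_j\le0$, or there is a $J$ such that $M_j\le0$ for $j<J$ and $M_j>0$ for $j\ge J$. In the first case $r'\le0$ on $(0,1)$. In the second, the series in (11) divided by $\varphi^{2J+1}$ increases for $\varphi>0$. In neither case can $r'$ pass from positive to negative values on $(0,1)$.

It follows that $r\le\max\{r(0),r(b)\}=r(0)$ on $[0,b]$, as required. $\square$

**Remark 2.** The restriction $n\ge n_0$ comes from the compactness argument of Steps 1 and 2. We have not proved that (9) is sufficient for every $n$, nor that the values of $m$ satisfying it form an interval. The minimaxity results of Sections 3.1 and 3.2 do not depend on Theorem 3.
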